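# Beyond $T^{2/3}$: Regret Rates of Physics-Informed Bandits for mmWave Beam Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Millimeter wave (mmWave) links must find a good beam from noisy signal strength feedback. For a channel with $k$ paths, Qin, Duong, Li and Zhang proved that their explore-then-commit algorithm PR-ETC has regret $\tilde O(T^{2/3})$, independently of the number of beams.

We improve this guarantee in two ways. Under the same assumptions and for every codebook, we obtain regret $\tilde O(T^{(2k+2)/(3k+4)})$. The exponent is below $2/3$ for every $k$, and its values $4/7$ for $k=1$ and $3/5$ for $k=2$ are optimal. For an $N$-element linear array with an oversampled DFT codebook, we remove the identifiability, smoothness and grid assumptions. There we show that, for all $k\ge2$, the minimax regret is $\min\{T,\ \min(k,\sqrt N)\sqrt T+N^{(k-2)/(k-1)}\}$ up to logarithmic factors.

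## I. Introduction

A mmWave base station offsets path loss with narrow beams. Its codebook is therefore large, and scanning it is expensive. Qin et al. [1] observed that a few propagation paths determine the rewards of all beams. Their algorithm PR-ETC probes random beams, fits the paths by maximum likelihood, and commits to the best fitted beam. Their main theorem bounds its regret by

$$O\Big(R_{\max}\,T^{2/3}\big(k\sigma^2\log(|B||\Theta|)\big)^{1/3}\Big).\tag{1}$$

Here $\sigma^2$ is the noise variance, $R_{\max}$ bounds the rewards, and $B,\Theta$ are the grids of path gains and angles. This leaves two questions:

(1) Is $T^{2/3}$ the right rate under their assumptions? Random probes are costly, and PR-ETC uses no other source of information.

(2) What is achievable without assuming that the path parameters are stably identifiable? This assumption can fail for closely spaced paths, and its constants can hide a dependence on the array size.

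Our contributions are as follows.

- We give an algorithm, PR-Net, that lowers the exponent in (1) to $(2k+2)/(3k+4)$ under the assumptions of [1] (Theorem 1).
- We prove a matching lower bound for $k=1,2$, the two values used in the experiments of [1] (Theorem 3). For $k\ge3$ our lower bound is $T^{3/5}$, so a gap remains.
- For oversampled steering codebooks, which include the DFT codebook of [1], we give an algorithm, PR-Steer, with regret $\tilde O(k\sqrt T)$ under the assumptions of [1]. If only bounded rewards are assumed, it pays an additional $\tilde O(N^{(k-2)/(k-1)})$ (Theorem 2).
- We show that this last guarantee is optimal in $T$, $k$ and $N$ simultaneously, up to logarithmic factors (Theorem 4).

## II. Related work

For online beam alignment, [1] is the closest work, and we know of no later improvement of (1). Unstructured algorithms have regret $\tilde O(\sqrt{KT})$ with $K$ beams [2]. Hashemi et al. [3] assume a unimodal reward. Wu et al. [4] obtain $O(\sqrt{T\log T})$ by tree search under regularity conditions on the reward, but their bound does not track $N$ or $k$. Hassanieh et al. [5] need only logarithmically many probes, but they design their own multi-lobe beams. Our algorithms use only the given codebook. The bandit phase retrieval bounds of Lattimore and Hao [6] grow with the ambient dimension.

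Several of our tools come from the bandit literature: phased elimination [2], barycentric spanners [7], discretization and needle-in-a-haystack instances [8], and local polynomial approximation [9]. Theorem 3 uses informative but costly arms, as in Hao, Lattimore and Wang [10].

An array response with $k$ paths is a Fourier-sparse signal. Lemma 3 adapts the annihilating polynomial method of Halász and Kós (see [11], [12]). Chen and Price [13] observed that $k$ clustered frequencies can imitate a polynomial and spread over about $k^2$ frequency bins. That observation underlies the factor $k$ in Theorem 4. These works do not treat regret or magnitude-only feedback.

## III. Problem formulation

### A. System Model

We use the model of [1]. The base station has $N$ antennas and a codebook $\mathbf f_1,\dots,\mathbf f_K\in\mathbb C^N$. Beam $a$ has the known pattern $h_a(\theta)=\mathbf f_a^\top v(\theta)$, where $v$ is the array response. A channel $u=(\boldsymbol\theta,\boldsymbol\beta)$ consists of $k$ angles and $k$ complex gains. Its reward in dBm is

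$$R_u(a)=30+20\log_{10}\Big|\sum_{i=1}^k\beta_ih_a(\theta_i)\Big|.$$

The true channel is $u^*=(\boldsymbol\theta^*,\boldsymbol\beta^*)$, and $R=R_{u^*}$.

*Example: uniform linear array (ULA).* With half-wavelength spacing, $v(\theta)=(e^{-jn\nu})_{n=0}^{N-1}$, where $\nu=\pi\cos\theta$ and $j^2=-1$. A *steering codebook* has $\mathbf f_a=(e^{jn\omega_a})_{n=0}^{N-1}$, with directions $\omega_a$ on the circle $\mathbb R/2\pi\mathbb Z$. Then $R(a)=30+20\log_{10}|H(\omega_a)|$, where

$$H(\omega)=\sum_{n=0}^{N-1}x_ne^{jn\omega},\qquad x_n=\sum_{i=1}^k\beta_i^*e^{-jn\nu_i}.$$

We call the codebook *oversampled* if every closed arc of length $\pi/N$ contains a direction. The DFT codebook of [1] has $\omega_a=\pi\cos(\pi a/K)$. It is oversampled when $K\ge\pi N$, for instance when $N=16$ and $K=180$.

### B. Beam Alignment as a Parametric Bandit Problem

At step $t$ the learner plays $a_t$ and observes $r_t=R(a_t)+\eta_t$, with independent $\eta_t\sim N(0,\sigma^2)$. The *gap* of beam $a$ is $\max_{a'}R(a')-R(a)$, and $\mathrm{Regret}_T$ is the sum of the gaps of $a_1,\dots,a_T$.

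We take $T\ge3$ and $\sigma\ge1$; the simulations in [1] use $\sigma=3.6$. For smaller noise, our upper bounds hold with $\sigma$ replaced by $1$. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## IV. Algorithms

### A. Common Components

To *explore for $M$ steps* is to play $M$ uniformly random beams and compute the least squares estimate $\hat u=(\hat{\boldsymbol\theta},\hat{\boldsymbol\beta})$, as in PR-ETC. The fit is over $\mathcal P=\{u\in\Theta^k\times B^k:\theta_1<\dots<\theta_k\}$. We write $\hat R=R_{\hat u}$.

To *measure* a beam to accuracy $\epsilon$ is to play it $\lceil2\sigma^2\epsilon^{-2}\ln(4T^2)\rceil$ times and average the rewards.

Let $V$ be a real space of functions on a finite set $A$, with $\dim V\le D$. A *spanner* is a set $S\subseteq A$ of size at most $D$, together with coefficients $c_s(a)\in[-1,1]$, such that

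$$f(a)=\sum_{s\in S}c_s(a)f(s)\qquad(f\in V,\ a\in A).$$

One always exists: maximize the absolute determinant of a basis evaluated on $S$, and apply Cramer's rule [7].

Both algorithms end with the following routine. They differ in the estimator that they supply to it.

> **Algorithm 1: Eliminate$(A_1,\epsilon_{\min})$.** For $p=1,2,\dots$, set $\epsilon_p=2^{2-p}$.
> 1. If $\epsilon_p<\epsilon_{\min}$, play any beam of $A_p$ for all remaining steps.
> 2. Otherwise, run the estimator on $(A_p,\epsilon_p)$. Let $A_{p+1}$ contain the beams of $A_p$ whose estimates are within $2\epsilon_p$ of the largest.

### B. An Algorithm for Arbitrary Codebooks

The following three assumptions are those of [1].

**Assumption 1 (Bounded reward).** $|R(a)|\le R_{\max}$ for all $a$, where $R_{\max}\ge1$.

**Assumption 2 (Identifiability).** We have $u^*\in\mathcal P$, and for all $u\in\mathcal P$,
$$C_1\|\boldsymbol\theta-\boldsymbol\theta^*\|^2+C_2\|\log\boldsymbol\beta-\log\boldsymbol\beta^*\|^2\le\frac1K\sum_a(R_u(a)-R(a))^2 .$$

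**Assumption 3 (Local Lipschitz reward).** For all $u\in\Theta^k\times B^k$ and all $a$,
$$|R_u(a)-R(a)|\le C_3\|\boldsymbol\theta-\boldsymbol\theta^*\|+C_4\|\log\boldsymbol\beta-\log\boldsymbol\beta^*\| .$$

Define
$$\kappa^2=\max\Big\{1,\frac{C_3^2}{C_1}+\frac{C_4^2}{C_2}\Big\},\qquad\Gamma=k\ln(|B||\Theta|)+\ln(4T),$$
$$\Lambda=R_{\max}\kappa^2\sigma^2\Gamma,\qquad\gamma_k=\frac{2k+2}{3k+4}.$$

PR-Net stops random exploration early and then learns from nearly optimal beams. It covers only the angles with a net. The gains need no net, because for fixed angles the received power lies in a space of dimension at most $k^2$.

> **Algorithm 2: PR-Net.** Set $q=(T/\Lambda)^{1/(3k+4)}$, $r=\frac12q^{-(k+1)}$ and $\xi=3r/q$.
> 1. Explore for $M=\lceil16\kappa^2\sigma^2\Gamma/r^2\rceil$ steps.
> 2. Choose a maximal subset $\mathcal N\ni\hat{\boldsymbol\theta}$ of $\{\boldsymbol\theta\in\Theta^k:\|\boldsymbol\theta-\hat{\boldsymbol\theta}\|\le r/C_3\}$ whose pairwise distances exceed $\xi/C_3$. The *candidates* are the $u\in\mathcal N\times B^k$ with $\max_a|R_u(a)-\hat R(a)|\le2$.
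> 3. Run Eliminate with $A_1=\{a:\hat R(a)\ge\max\hat R-2\}$ and $\epsilon_{\min}=30k^2\xi$.
>
> **Estimator on $(A,\epsilon)$.** Start with all candidates and put $\epsilon'=\epsilon/(30k^2)$. To *test* $a$, measure it to accuracy $\epsilon'$ and discard every $u$ for which $R_u(a)$ is more than $2\epsilon'$ from the result.
>
> (i) For each $\boldsymbol\theta\in\mathcal N$, test every beam of a spanner of $A$ for the space $V_{\boldsymbol\theta}$. This space is spanned by the real and imaginary parts of $a\mapsto10^{-\hat R(a)/10}h_a(\theta_i)\overline{h_a(\theta_l)}$ for $i\le l$.
>
> (ii) While two remaining candidates differ by more than $28k^2\epsilon'$ at some $a\in A$, test $a$.
>
> (iii) Return $R_u$ for any remaining $u$, or $\hat R$ if none remains.

**Theorem 1.** *Let Assumptions 1–3 hold and let $T\ge\Lambda$. With probability at least $1-1/T$, PR-Net satisfies*
$$\mathrm{Regret}_T=O\big(k^3\,\Lambda^{1-\gamma_k}\,T^{\gamma_k}\big).$$

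**Remark 1.** For $k=1,\dots,5$ the exponent is $4/7$, $3/5$, $8/13$, $5/8$, $12/19$. Compared with (1), the power of $R_{\max}$ also falls from $1$ to at most $3/7$. The polynomial factor in $k$ is larger.

**Remark 2.** PR-Net uses the constants $C_i$, which PR-ETC does not. If they are unknown, run it with $C_1=C_2=1/\ln T$ and $C_3=C_4=\ln T$. These values are valid once $T$ exceeds a constant depending on the true $C_i$, and they cost only logarithmic factors.

### C. An Algorithm for Steering Codebooks

Now consider a ULA with an oversampled steering codebook. Let $k\ge2$ be an upper bound on the number of paths, and define
$$\alpha_k=\frac{k-2}{k-1},\qquad H_\infty=\max_\omega|H(\omega)|,\qquad w=\frac{N\sum_n|x_n|^2}{H_\infty^2}.$$
The quantity $w$ is the effective number of beamwidths that carry the channel's power. The algorithm does not need to know it.

For a half-open arc $I$ of length at least $120k^2/N$, form a *probe set* $G(I)$ as follows. Split $I$ into $12k^2$ equal subarcs. In each, choose two codebook directions at distance between $\pi/(2N)$ and $3\pi/(2N)$. This is possible because each subarc is longer than $5\pi/(2N)$.

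> **Algorithm 3: PR-Steer.** Set $b=\lceil C_0kN^{\alpha_k}\rceil$, with $C_0$ the absolute constant of Lemma 6.
> 1. *Search.* If $120k^2/N>\pi/2$, retain the whole circle and go to step 2. Otherwise start with its four quarters. Measure the probe set of each current arc to accuracy $1$, and score the arc by its largest measurement. Retain the $b$ best arcs, or all of them if there are fewer. If their length is at least $240k^2/N$, halve them and repeat.
> 2. *Screen.* Split the circle into $64N$ equal cells. In each cell that contains a beam of a retained arc, measure one beam to accuracy $1$. Keep the cells whose measurements are within $7$ of the largest.
> 3. Run Eliminate on all beams of the kept cells, with $\epsilon_{\min}=1/T$.
>
> **Estimator on $(A,\epsilon)$.** Put $D=\lceil\log_2(20T)\rceil$. In each cell, take a spanner of the beams of $A$ for the polynomials in $\omega$ of degree less than $D$. Measure each spanner beam $s$ to accuracy $\epsilon/(2D)$, obtaining $\bar r(s)$. Return $\sum_sc_s(a)\bar r(s)$.

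**Theorem 2.** *Consider a ULA with an oversampled steering codebook, and let Assumption 1 hold. Then $w\le\min\{42k^2,N\}$, and each bound below holds with probability at least $1-1/T$.*

*(a) For arbitrary angles and complex gains, PR-Steer satisfies*
$$\mathrm{Regret}_T=O\Big(\sigma\sqrt{wT}\log^2T+R_{\max}\sigma^2\min\{N,\ k^3N^{\alpha_k}\log N\}\log T\Big).$$

*(b) Let Assumptions 2 and 3 also hold. Replace the search by $M\ge16\kappa^2\sigma^2\Gamma$ steps of exploration, and screen all nonempty cells using $\hat R$ in place of measurements. Then*
$$\mathrm{Regret}_T=O\big(\sigma\sqrt{wT}\log^2T+R_{\max}M\big).$$

**Remark 3.** Part (b) can be tuned without the $C_i$ by taking $M=\lceil\sigma\sqrt{\Gamma T}\rceil$. Either this $M$ is large enough, or $\sqrt T<16\kappa^2\sigma\sqrt\Gamma$ and we use the trivial bound $2R_{\max}T$. In both cases the regret is $O(\sigma k\sqrt T\log^2T+\kappa^2R_{\max}\sigma\sqrt{\Gamma T})$.

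## V. Performance Limits

Our first lower bound shows that Theorem 1 has the best exponent for $k\le2$. It also shows that $\sqrt T$ regret requires some restriction on the codebook.

**Theorem 3.** *Fix $k$ and let $d=\min\{k,2\}$. There are positive constants $R_{\max},C_1,\dots,C_4,c$, depending only on $k$, with the following property. For every $T\ge\sigma^2/c$, there are a ULA, a phase-only codebook, and grids with $|B|=1$ and $|\Theta|\le T$, such that every algorithm has*
$$\mathbb E\,\mathrm{Regret}_T\ge c\,\sigma^{2(1-\gamma_d)}T^{\gamma_d}$$
*on some $k$-path channel satisfying Assumptions 1–3.*

**Theorem 4.** *Let $k\ge2$, and let $N$ exceed an absolute constant. For every oversampled steering codebook and every algorithm, some channel with at most $k$ paths has $\max_a|R(a)|\le C\log K$ and*
$$\mathbb E\,\mathrm{Regret}_T=\Omega\left(\min\Big\{T,\ \frac{\sigma\min\{k,\sqrt N\}\sqrt T}{\log(NT)}+\frac{\sigma^2N^{\alpha_k}}{\log^3K}\Big\}\right).$$

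If $k-1\ge\ln N$, then $N\le eN^{\alpha_k}$. Hence the minimum in Theorem 2(a) is always $O(N^{\alpha_k}\log^4N)$. Suppose that $R_{\max}$, which is on a decibel scale, lies between $C\log K$ and a fixed power of $\log(KT)$. Theorems 2 and 4 then determine the minimax regret under Assumption 1, up to powers of $\log(KT)$:
$$\tilde\Theta\Big(\min\big\{T,\ \sigma\min\{k,\sqrt N\}\sqrt T+\sigma^2N^{(k-2)/(k-1)}\big\}\Big).$$
With two paths the array size enters only logarithmically. With three or more, a polynomial dependence on it is unavoidable.

## VI. Conclusion

The $T^{2/3}$ rate of PR-ETC can be improved for every fixed number of paths, and it falls to $\sqrt T$ for oversampled DFT codebooks. Our results concern rates. The constants are large, we report no experiments, and PR-Net still enumerates the parameter grid. Three questions remain: (1) the exact exponent for arbitrary codebooks when $k\ge3$, which lies in $[3/5,\gamma_k]$; (2) the exact logarithmic factors; (3) extensions to planar arrays and moving users.

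## Appendix

### A. Auxiliary Tools

We use four classical facts.

- **Bernstein's inequality.** An exponential sum $f$ with real frequencies in $[-\mu,\mu]$ satisfies $\sup_{\mathbb R}|f'|\le\mu\sup_{\mathbb R}|f|$.
- **The Markov and Chebyshev inequalities.** If a complex polynomial of degree at most $n$ has $|P|\le1$ on $[-1,1]$, then $|P'|\le n^2$ there, and $|P(t)|\le(2|t|)^n$ for real $|t|\ge1$.
- **The Fejér–Riesz theorem.** A nonzero nonnegative trigonometric polynomial of degree at most $n$ equals $|P(e^{j\omega})|^2$, where $\deg P\le n$ and $P$ has no zero in the open unit disc.
- **Bernstein's approximation theorem.** If an entire function is bounded by $X$ on the ellipse $\{\cos(\phi+j\eta):\phi\in\mathbb R\}$, where $\eta>0$, then on $[-1,1]$ it is within $2Xe^{-n\eta}/\eta$ of a polynomial of degree at most $n$.

Given the past, a measurement misses its accuracy with probability at most $1/(2T^2)$. So the event $E_1$ that all measurements completed by time $T$ are accurate has probability at least $1-1/(2T)$.

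**Lemma 1 (Localization).** *Let Assumptions 2 and 3 hold, let $0<r\le1$, and explore for $M\ge16\kappa^2\sigma^2\Gamma/r^2$ steps. On an event $E_2$ of probability at least $1-1/(2T)$,*
$$\max_a|\hat R(a)-R(a)|\le r,\qquad C_3\|\hat{\boldsymbol\theta}-\boldsymbol\theta^*\|\le r.$$

*Proof.* For $u\in\mathcal P$, put $e_u^2=K^{-1}\sum_a(R_u(a)-R(a))^2$. The assumptions and Cauchy–Schwarz give
$$\max_a|R_u(a)-R(a)|\le C_3\|\boldsymbol\theta-\boldsymbol\theta^*\|+C_4\|\log\boldsymbol\beta-\log\boldsymbol\beta^*\|\le\kappa e_u .$$
It therefore suffices to rule out every $u$ with $e_u>r/\kappa$.

Fix such a $u$, and let $Y=\sum_{t\le M}(R_u(a_t)-R(a_t))^2$. Its terms are independent, lie in $[0,\kappa^2e_u^2]$, and have mean $e_u^2$. By Chernoff's bound, $Y<Me_u^2/2$ has probability at most $e^{-M/(8\kappa^2)}\le e^{-\Gamma}$.

Given the beams, the square loss of $u$ minus that of $u^*$ has law $N(Y,4\sigma^2Y)$. If $Y\ge Me_u^2/2$, this difference is nonpositive with probability at most $e^{-Y/(8\sigma^2)}\le e^{-\Gamma}$. A union bound gives total failure probability at most $2|\mathcal P|e^{-\Gamma}\le1/(2T)$. ∎

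**Lemma 2 (Elimination).** *Suppose $A_1$ contains an optimal beam and all its gaps are at most $16$. Suppose each call of the estimator on $(A,\epsilon)$ plays only beams of $A$, takes at most $Z/\epsilon^2$ steps, and has error at most $\epsilon$ on $A$. Then Eliminate has regret $O(\epsilon_{\min}T+\sqrt{ZT})$.*

*Proof.* An optimal beam is never removed, and every beam of $A_{p+1}$ has gap at most $4\epsilon_p$. Hence all gaps in $A_p$ are at most $8\epsilon_p$.

Fix $\epsilon\ge\epsilon_{\min}$. Phases with $\epsilon_p\le\epsilon$ cost at most $8\epsilon T$ in total. The others cost at most $\sum_{\epsilon_p>\epsilon}8Z/\epsilon_p\le16Z/\epsilon$. Take $\epsilon=\max\{\epsilon_{\min},\sqrt{Z/T}\}$. ∎

### B. Proof of Theorem 1

Work on $E_1\cap E_2$. Since $q\ge1$, we have $r\le1/2$. Thus $A_1$ contains an optimal beam, and its gaps are at most $3$.

*The net.* If $\xi\ge r$, then $\mathcal N=\{\hat{\boldsymbol\theta}\}$. Otherwise, comparing volumes gives $|\mathcal N|\le(1+2r/\xi)^k\le(3r/\xi)^k$. In both cases $|\mathcal N|\le q^k$.

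By Lemma 1 and maximality, some $\boldsymbol\theta^\circ\in\mathcal N$ is within $\xi/C_3$ of $\boldsymbol\theta^*$. Put $u^\circ=(\boldsymbol\theta^\circ,\boldsymbol\beta^*)$. Assumption 3 gives $|R_{u^\circ}-R|\le\xi$ on all beams. As $\xi+r\le2$, the channel $u^\circ$ is a candidate. Every call of the estimator has $\epsilon'\ge\xi$, so $u^\circ$ is never discarded.

*Step (i).* Call the candidates with a common angle vector $\boldsymbol\theta$ a family. For each member $u$, the function $10^{(R_u-\hat R)/10}$ lies in $V_{\boldsymbol\theta}$, and $\dim V_{\boldsymbol\theta}\le k^2$.

Two surviving members have rewards within $4\epsilon'$ of each other on the spanner. The derivative of $x\mapsto10^{x/10}$ varies by a factor less than $3$ on $[-2,2]$. The spanner identity therefore shows that their rewards differ by at most $12k^2\epsilon'$ on all of $A$.

*Step (ii).* Two candidates that trigger a test at $a$ belong to different families. If both families had survivors after the test, the two candidates would differ at $a$ by at most $24k^2\epsilon'+4\epsilon'\le28k^2\epsilon'$. This is a contradiction. So each test removes a whole family, and this step makes at most $|\mathcal N|$ tests.

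*Regret.* The returned function is within $28k^2\epsilon'$ of $R_{u^\circ}$ on $A$, and hence within $\epsilon$ of $R$. Each call makes at most $(k^2+1)q^k$ tests, so Lemma 2 applies with
$$Z=O(k^6q^k\sigma^2\log T)=O(k^6q^k\Lambda).$$
Adding $2R_{\max}M$ for exploration gives
$$\mathrm{Regret}_T=O\Big(\Lambda/r^2+k^2\xi T+k^3\sqrt{q^k\Lambda T}\Big).$$
Since $T=\Lambda q^{3k+4}$, each term is $O(k^3\Lambda q^{2k+2})=O(k^3\Lambda^{1-\gamma_k}T^{\gamma_k})$. ∎

### C. Proof of Theorem 2

We first bound the effective width (Lemma 3) and the sidelobes (Lemma 4). We then show that probe sets are informative (Lemma 5) and that the search keeps an optimal beam (Lemma 6).

Distances between directions are taken on the circle. Write $\delta(\omega)=\min_i|\omega-\nu_i|$ and $\tilde H(\omega)=e^{-j(N-1)\omega/2}H(\omega)$. Bernstein's inequality gives
$$|\tilde H^{(l)}(\omega)|\le(N/2)^lH_\infty\qquad(\omega\in\mathbb R,\ l\ge0).\tag{2}$$
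Multiply $\tilde H$ by a phase so that it equals $H_\infty$ at a maximizer of $|H|$. Its real part has zero derivative there, and some codebook direction lies within $\pi/(2N)$. Taylor's theorem gives
$$\max_a|H(\omega_a)|\ge(1-\pi^2/32)H_\infty\ge\tfrac23H_\infty.\tag{3}$$

**Lemma 3 (Effective width).** *We have $w\le\min\{42k^2,N\}$ and $\max_{0\le n<N}|x_n|\le30k^2H_\infty/N$.*

*Proof.* Parseval's identity gives $\sum|x_n|^2\le H_\infty^2$. This proves $w\le N$, and it proves the whole lemma if $N<12k^2$. Assume $N\ge12k^2$, and put $m=\lceil N/(2k)\rceil$.

Let $\phi(\omega)=m^{-1}\sum_{l=0}^{m-1}e^{jl\omega}$. For $|\omega|\le\pi/m$,
$$1-|\phi|^2=\frac2{m^2}\sum_{l,l'}\sin^2\frac{(l-l')\omega}2\ge\frac{(m^2-1)\omega^2}{3\pi^2}\ge\Big(\frac{m\omega}{2\pi}\Big)^2 .$$
For $\pi/m\le|\omega|\le\pi$, we have $|\phi|^2\le\min\{1/2,\pi^2/(m\omega)^2\}$, so $-\ln(1-|\phi|^2)\le2\pi^2/(m\omega)^2$.

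Write $1-|\phi|^2=|p(e^{j\omega})|^2$ by Fejér–Riesz. Then $\deg p<m$, $p(1)=0$, and $|p|\le1$ on the unit circle. Jensen's formula and the two bounds above give
$$-\ln|p(0)|^2=-\frac1{2\pi}\int_{-\pi}^{\pi}\ln(1-|\phi|^2)\,d\omega\le\frac{4+2\ln2}m\le\frac6m .$$

Let $g(z)=\prod_i\big(p(ze^{j\nu_i})/p(0)\big)=\sum_lg_lz^l$. It has degree less than $N/2$, vanishes at every $e^{-j\nu_i}$, and has $g_0=1$. Also
$$\sum_{l\ge1}|g_l|^2\le e^{6k/m}-1\le e^{12k^2/N}-1\le21k^2/N .$$

For $0\le n\le(N-1)/2$, we thus have $x_n=-\sum_{l\ge1}g_lx_{n+l}$, with all indices below $N$. The right side is the $n$th Fourier coefficient of $H(\omega)(1-g(e^{-j\omega}))$. Bessel's inequality gives
$$\sum_{n\le(N-1)/2}|x_n|^2\le21k^2H_\infty^2/N.$$
The reversed sequence $x_{N-1-n}$ has the same form and the same $H_\infty$, so $w\le42k^2$. Cauchy–Schwarz in the same two recurrences gives $|x_n|\le\sqrt{21\cdot42}\,k^2H_\infty/N$. ∎

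**Lemma 4 (Sidelobe decay).** *If $\delta(\omega)>0$, then $|H(\omega)|\le190k^32^{k/2}H_\infty/(N\delta(\omega))$.*

*Proof.* Put $X=\max_{0\le n<N}|x_n|$ and $\delta=\delta(\omega)$. By Lemma 3, it suffices to prove $|H(\omega)|\le2\pi k2^{k/2}X/\delta$. If $\pi k/\delta\ge N$, this follows from $|H|\le NX$. Assume otherwise.

Let $\zeta_i=e^{j(\omega-\nu_i)}$ and $m_i=\lfloor\pi/|\omega-\nu_i|\rfloor$, so that $|1-\zeta_i^{m_i}|\ge\sqrt2$. The polynomial
$$g(z)=\prod_i\frac{z^{m_i}-\zeta_i^{m_i}}{1-\zeta_i^{m_i}}$$
has degree $m\le\pi k/\delta<N$. It satisfies $g(1)=1$, $g(\zeta_i)=0$ and $\sum_l|g_l|\le2^{k/2}$.

Let $Y_n=\sum_i\beta_i^*\zeta_i^n/(1-\zeta_i)$. Then $Y_n-Y_{n+1}=x_ne^{jn\omega}$, and $\sum_lg_lY_{n+l}=0$ for every $n$. Therefore
$$Y_0=\sum_lg_l(Y_0-Y_l),\qquad Y_N=\sum_lg_l(Y_N-Y_{N-m+l}).$$
Each has modulus at most $2^{k/2}mX$. Finally, $H(\omega)=Y_0-Y_N$. ∎

Put $Q(\omega)=\prod_i(1-e^{j(\omega-\nu_i)})$. For an arc $I$, let $Q_I=\sup_I|Q|$ and $S(I)=\max_{G(I)}|H|$.

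**Lemma 5 (Probe sets).** *Let $I$ have center $\omega_0$ and length $s\in[120k^2/N,\pi/2]$. For every $\omega$,*
$$|Q(\omega)H(\omega)|\le8\,Q_I\,S(I)\,\big(1.1\max\{1,4|\omega-\omega_0|/s\}\big)^{k-1}.$$

*Proof.* Summing the geometric series in $H$ gives $QH=p_1(z)+z^Np_2(z)$, where $z=e^{j\omega}$ and $\deg p_1,\deg p_2<k$. Substitute $t=\tan((\omega-\omega_0)/2)$, so that $z=e^{j\omega_0}(1+jt)/(1-jt)$. Then
$$(1-jt)^{k-1}Q(\omega)H(\omega)=P_1(t)+e^{jN\omega}P_2(t),\qquad\deg P_1,\deg P_2<k.\tag{4}$$
The closure of $I$ corresponds to $|t|\le\tau=\tan(s/4)$. Let $\Pi$ be the maximum of $\max\{|P_1|,|P_2|\}$ there, attained at $t^\circ$.

On each of the $12k^2$ subarcs, $t$ varies by at most $\frac12\sec^2(\pi/8)\,s/(12k^2)\le\tau/(5k^2)$. By Markov's inequality, $P_1$ and $P_2$ each vary by at most $\Pi/5$ on it.

Consider a subarc whose closure contains the point $t^\circ$. At its two probes, $e^{jN\omega}$ takes values $\chi,\chi'$ with $|\chi-\chi'|\ge\sqrt2$. Let $E$ be the larger modulus of $P_1(t^\circ)+\chi P_2(t^\circ)$ and $P_1(t^\circ)+\chi'P_2(t^\circ)$. Solving for $P_1(t^\circ)$ and $P_2(t^\circ)$ gives $\Pi\le\sqrt2E$.

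At one of these probes, (4) therefore has modulus at least $(2^{-1/2}-2/5)\Pi\ge\Pi/4$. Since $|1-jt|\le1.1$ on $I$, we obtain $\Pi\le4(1.1)^{k-1}Q_IS(I)$.

For any $\omega$, (4) and Chebyshev's inequality give
$$|Q(\omega)H(\omega)|\le2\Pi\max\{1,\,2|\sin((\omega-\omega_0)/2)|/\tau\}^{k-1},$$
where the antipode of $\omega_0$ follows by continuity. Now use $\tau\ge s/4$. ∎

**Lemma 6 (Few competing arcs).** *Partition the circle into arcs of length $s\in[120k^2/N,\pi/2]$, and let $I$ contain an optimal beam. At most $C_0kN^{\alpha_k}$ arcs $I'$ satisfy $S(I')\ge S(I)/2$, where $C_0$ is absolute.*

*Proof.* We claim that, with $\Xi=(Ck)^k(Ns)^{k-2}\ge1$,
$$|H(\omega)|\le\Xi\,S(I)\,s/\delta(\omega)\qquad\text{whenever }\delta(\omega)\ge s.\tag{5}$$

*Case 1: every $\nu_i$ is within $s$ of the center $\omega_0$ of $I$.* Write $\delta=\delta(\omega)$. Then $Q_I\le(3s/2)^k$, $|Q(\omega)|\ge(2\delta/\pi)^k$ and $|\omega-\omega_0|\le2\delta$. Lemma 5 gives $|H(\omega)|\le21^kS(I)s/\delta$.

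*Case 2: some $\nu_i$ is farther than $s$ from $\omega_0$.* By (2) and (3), $|H|\ge H_\infty/6$ within $1/N$ of the optimal beam. This neighborhood contains a subarc of $I$ of length $1/N$. That subarc contains a point $\omega'$ with $\delta(\omega')\ge1/(4kN)$, since the excluded points have measure at most $1/(2N)$.

For $\omega\in I$, the $i$th factor of $|Q(\omega)/Q(\omega')|$ is at most $1+\pi s/(2|\omega'-\nu_i|)$. This is at most $7kNs$ for every path, and at most $1+\pi$ for the distant one. Lemma 5 at $\omega'$ now gives
$$H_\infty\le200(16kNs)^{k-1}S(I).$$
Inserting this into Lemma 4 proves (5).

By (5), each competing arc contains a point within $2\Xi s$ of some $\nu_i$. So there are at most $k(4\Xi+2)\le6k\Xi$ competing arcs. There are also at most $2\pi/s$ arcs in total. A weighted geometric mean of these two bounds eliminates $s$:
$$(6k\Xi)^{\frac1{k-1}}(2\pi/s)^{\frac{k-2}{k-1}}=\big(6k(Ck)^k\big)^{\frac1{k-1}}(2\pi N)^{\alpha_k}=O(kN^{\alpha_k}).\qquad∎$$

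**Proof of Theorem 2.** The bound on $w$ is Lemma 3. For part (a), work on $E_1$.

*Search.* Let $I$ be the current arc containing a fixed optimal beam. Any arc $I'$ that scores at least as well has $S(I')\ge10^{-2/20}S(I)\ge S(I)/2$. By Lemma 6, $I$ is retained at every level.

There are $O(\log N)$ levels with $O(bk^2)$ measurements each, and screening makes $O(bk^2)$ more. A level of arc length $s$ also makes at most $48\pi k^2/s$ measurements. These sum to $O(N)$, and screening makes at most $64N$. Each measurement costs regret $O(R_{\max}\sigma^2\log T)$. This gives the second term in (a).

*Screening.* Cells are shorter than $0.1/N$. By (2), $|H|$ varies by at most $0.05H_\infty$ on a cell. Put $R_\infty=30+20\log_{10}H_\infty$.

By (3), the measured beam in the optimal cell has amplitude at least $0.61H_\infty$, so its measurement is at least $R_\infty-5.3$. No measurement exceeds $R_\infty+1$. Hence the optimal cell is kept.

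In any kept cell, the measured beam has reward at least $R_\infty-13.3$. Thus $|H|\ge0.16H_\infty$ throughout the cell, and all its gaps are at most $16$. If $n$ cells are kept, Parseval's identity gives
$$\frac{n}{64N}(0.16H_\infty)^2\le\sum_l|x_l|^2,$$
so $n\le2500w$.

*Estimation.* Let $\omega_c$ be the center of a kept cell. For complex $|\zeta|\le0.15/N$, the Taylor series and (2) give $|\tilde H(\omega_c+\zeta)-\tilde H(\omega_c)|\le0.08H_\infty$. Hence $\ln(\tilde H(\omega_c+\zeta)/\tilde H(\omega_c))$ is analytic on this disc, with modulus at most $\ln2$.

The cell lies in the concentric disc of one third the radius. By Cauchy's estimates, the reward on the cell is within $10\cdot3^{-D}$ of a real polynomial of degree less than $D$. For $\epsilon\ge1/T$, the estimator's error is therefore at most
$$\epsilon/2+10(D+1)3^{-D}\le\epsilon/2+10\cdot2^{-D}\le\epsilon .$$
Lemma 2 applies with $Z=O(wD^3\sigma^2\log T)$. Since $w\ge1$ by Cauchy–Schwarz, it gives regret $O(\sigma\sqrt{wT}\log^2T)$. This proves (a).

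For (b), Lemma 1 with $r=1$ makes $\hat R$ accurate to within $1$ on every beam. On $E_1\cap E_2$, the screening and estimation arguments apply unchanged. Exploration costs at most $2R_{\max}M$. ∎

### D. Proofs of the Lower Bounds

Both theorems use the following form of the standard change-of-measure argument [2].

**Lemma 7.** *Let $R_0,\dots,R_J$ be reward functions, with $J\ge2$, and let $U_0,\dots,U_J$ be disjoint sets of beams. Under each $R_s$ with $s\ge1$, suppose that beams outside $U_s$ have gap at least $\Delta$, and beams in $U_0$ have gap at least $1$. Suppose also that*
$$\frac1J\sum_{s=1}^J(R_s(a)-R_0(a))^2\le\begin{cases}v,&a\notin U_0,\\v_0,&a\in U_0.\end{cases}$$
*Then every algorithm has expected regret $\Omega(\min\{\Delta T,\ \Delta\sigma^2/v,\ \sigma^2/v_0\})$ under some $R_s$ with $s\ge1$. If $U_0=\emptyset$, omit the last term.*

*Proof.* Let $n=\min\{T,\lceil\sigma^2/(8v)\rceil\}$ and $n_0=\lceil\sigma^2/(8v_0)\rceil$. Stop when the algorithm chooses its $n$th beam, or its $n_0$th beam from $U_0$, before revealing that reward. Let $\mathbb P_s$ be the law of the stopped history under $R_s$.

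By the chain rule, the average of $\mathrm{KL}(\mathbb P_0,\mathbb P_s)$ over $s\ge1$ is at most
$$\frac{(n-1)v+(n_0-1)v_0}{2\sigma^2}\le\frac18 .$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

Let $F_s$ be the event that more than $n/2$ of the chosen beams lie in $U_s$. These events are disjoint, so the average of $\mathbb P_s(F_s)$ is at most $1/J+1/4\le3/4$. Outside $F_s$, the regret under $R_s$ is at least $\min\{n_0,\Delta n/2\}$. ∎

#### 1) Proof of Theorem 3

In this proof constants may depend on $k$. Put
$$q=\lceil(T/\sigma^2)^{1/(3d+4)}\rceil,\qquad L=q^{d+2},\qquad\epsilon=1/L .$$
Choosing $c$ small makes $q$ as large as needed.

*Angles.* Consider the angles in $[\pi/3,2\pi/3]$ with $\pi\cos\theta\in(2\pi/L)\mathbb Z$. Consecutive ones are at distance of order $\epsilon$. Choose groups $\Theta_1<\dots<\Theta_k$, each of $q$ consecutive such angles, at mutual distances at least $1/(2k)$. Let $\Theta$ be their union, and let $l(\theta)\in[q]$ be the position of $\theta$ in its group.

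*Patterns.* For each $i\le k$, include $q^d$ *informative* beams with pattern
$$g_i(\theta)=1+\mathbf 1[\theta\in\Theta_i]\,(1+\epsilon\,l(\theta)).$$
For each $s\in\Theta_1\times\dots\times\Theta_d$, include one *needle* beam with pattern
$$g_s(\theta)=4+4kz\,\mathbf 1[\theta\in\{s_1,\dots,s_d\}].$$
If $d=1$, take $z=\sqrt{1+\epsilon}-1$. If $d=2$, take $z=e^{j\phi}-1$ with $4(1-\cos\phi)=\epsilon$.

Take $B=\{4k\}$ and realize $h_a=g_a/(4k)$ with $N=2L$ antennas, as follows. We have $|h_a|\le2$ on $\Theta$. By the inverse DFT, $h_a=\sum_{n<L}c_ne^{-jn\nu}$ on $\Theta$, with $|c_n|\le2$. Write each $c_n$ as a sum of two unit complex numbers, and use them as the weights of antennas $n$ and $n+L$. Repeated beams can be made distinct by global phases.

The amplitude of beam $a$ is now $|\sum_ig_a(\theta_i)|$. For an informative beam it lies in $[k,3k]$. If $n$ of the $k$ angles lie in $\{s_1,\dots,s_d\}$, the squared amplitude of needle $s$ is
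$$16k^2|1+nz|^2=16k^2\Big(1+\epsilon\binom nd\Big).\tag{6}$$

*Assumptions.* Let channel $s$ have angles $s_1,\dots,s_d$, followed by the first angle of each remaining group. All amplitudes lie between positive constants, so Assumption 1 holds.

Compare channel $s$ with another angle vector $\boldsymbol\theta$. Suppose first that $\theta_i\in\Theta_i$ for every $i$. Informative beams of type $i$ form a fraction $1/(k+1)$ of the codebook, and their reward changes by an amount of exact order $|\theta_i-\theta_i^*|$. Needle rewards change by $O(\epsilon)=O(\|\boldsymbol\theta-\boldsymbol\theta^*\|)$. So the inequalities of Assumptions 2 and 3 hold.

Otherwise, $\|\boldsymbol\theta-\boldsymbol\theta^*\|$ lies between positive constants, and Assumption 3 follows from boundedness. If this $\boldsymbol\theta$ is increasing, it misses some group $\Theta_i$. Beams of type $i$ then have amplitude $k$, against at least $k+1$ under the true channel. This gives Assumption 2.

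*Regret.* Let $R_0$ agree with one fixed channel $s$ on the informative beams, and give every needle amplitude $4k$. Let $U_0$ be the set of informative beams, and let $U_s$ contain only needle $s$.

By (6), channel $s$ raises its own needle and no other. Informative beams have gap at least $20\log_{10}(4/3)>1$. Lemma 7 applies with
$$J=q^d,\qquad\Delta=\epsilon,\qquad v=O(\epsilon^2/q^d),\qquad v_0=O(q^2\epsilon^2).$$
All three of its terms are $\Omega(\sigma^2q^{2d+2})=\Omega(\sigma^{2(1-\gamma_d)}T^{\gamma_d})$. ∎

#### 2) Proof of Theorem 4

We give three constructions, each with $U_0=\emptyset$. Oversampling implies $K\ge2N$. The response of a single path is
$$\Phi_\nu(\omega)=\sum_{n=0}^{N-1}e^{jn(\omega-\nu)}=e^{j(N-1)(\omega-\nu)/2}\,\frac{\sin(N(\omega-\nu)/2)}{\sin((\omega-\nu)/2)} .$$

**Construction 1: two tied peaks give $\Omega(\min\{T,\sigma\sqrt T\})$.**

Let $\nu$ be an odd multiple of $\pi/N$ within $\pi/N$ of $\pi$. Then $|\Phi_0|^2+|\Phi_\nu|^2\ge1$ everywhere. The gains $\sqrt{\rho_1}$ and $j\sqrt{\rho_2}\,e^{j(N-1)\nu/2}$ realize the power $\rho_1|\Phi_0|^2+\rho_2|\Phi_\nu|^2$.

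Let $U_1$ contain the beams with $|\omega_a|\le\pi/2$, and let $U_2$ contain the rest. For large $N$, we have $|\Phi_\nu|^2\le3$ on $U_1$ and $|\Phi_0|^2\le2$ on $U_2$.

Consider $F_0=\rho|\Phi_0|^2+|\Phi_\nu|^2$. By (3), its best beam is in $U_2$ when $\rho=1/4$ and in $U_1$ when $\rho=4$. By continuity, for some $\rho\in[1/4,4]$ its maxima over the two sets have a common value $F^*\ge4N^2/9$.

Put $\epsilon=\min\{1,\sigma/\sqrt T\}$, and take the powers $F_1=F_0+\epsilon\rho|\Phi_0|^2$ and $F_2=F_0+\epsilon|\Phi_\nu|^2$. The maximum of $F_s$ is at least $F^*+\epsilon(F^*-8)$ on $U_s$, and at most $F^*+8\epsilon$ outside it. All powers lie in $[1/4,10N^2]$. Lemma 7 with $\Delta=\Omega(\epsilon)$ and $v=O(\epsilon^2)$ gives the claim.

**Construction 2: a plateau gives the factor $\min\{k,\sqrt N\}$.**

By using fewer paths, we may assume $k\le\sqrt N$. Put $\ell=\lceil10\ln(NT)\rceil$. If $k<64\ell$, Construction 1 already gives the first term of the theorem. Otherwise set $m=\lceil100\ell N/k^2\rceil$ and $\lambda=N/m$. Then
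$$20\ell\le k^2/(200\ell)\le\lambda\le k^2/(100\ell).$$

*A flat rational function.* Let $\rho=e^{-1/m}$ and $z=e^{j\omega}$, with $|\omega|\le\pi$. We have $|1-\rho z|^2=(1-\rho)^2+\rho|1-z|^2$ and $(1-\rho)^2\ge\rho/m^2$. So $|1-\rho z|^{2\ell}-\rho^\ell|1-z|^{2\ell}$ is a nonnegative trigonometric polynomial of degree less than $\ell$. Fejér–Riesz gives $F(z)=P(z)/(1-\rho z)^\ell$, with $\deg P<\ell$, such that
$$|F|^2=1-\Big(\frac{\rho|1-z|^2}{|1-\rho z|^2}\Big)^\ell\ge1-\Big(\frac{m^2\omega^2}{1+m^2\omega^2}\Big)^\ell .$$
Thus $1/(1+m|\omega|)\le|F|\le1$ everywhere, and $|F|\ge1-2^{-\ell}$ for $|\omega|\le1/m$.

*Approximation by $k-1$ paths.* The Taylor coefficients of $F$ are $y(n)$, where $y(t)=\psi(t)e^{-t/m}$ and $\psi$ is a polynomial of degree less than $\ell$. They satisfy $|y(n)|\le1$. Hence the $l$th forward difference of $\psi$ at $0$, with step $m$, has modulus at most $(1+e)^l$.

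For complex $x$, we have $|\binom xl|\le\binom{|x|+l-1}l\le2^{|x|+l}$. Newton's interpolation formula therefore gives
$$|y(t)|\le8^\ell\,2^{|t|/m}e^{-\operatorname{Re}t/m}\qquad(t\in\mathbb C).\tag{7}$$
In particular, $\sum_{n\ge N}|y(n)|\le4m\,8^\ell e^{-0.3\lambda}\le4Ne^{-\ell}$.

Put $\eta=\sqrt{\ell/\lambda}\in[10\ell/k,1]$. On the ellipse $t=\frac N2(1-\cos(\phi+j\eta))$,
$$|t|-\operatorname{Re}t=\tfrac N2(\cosh\eta-1)(1+\cos\phi)\le N\eta^2 .$$
So $|y|\le(8e)^\ell$ there, by (7). Since $(k-2)\eta\ge5\ell$, Bernstein's approximation theorem gives a polynomial of degree at most $k-2$ that is within $2Ne^{-\ell}$ of $y$ on $[0,N]$.

As $\nu\to0$, we have $((1-e^{-jn\nu})/(j\nu))^l\to n^l$. On $\{0,\dots,N-1\}$, this polynomial is therefore a limit of sequences with the $k-1$ frequencies $0,\nu,\dots,(k-2)\nu$. Hence some $(k-1)$-path response $H_0$ is uniformly within $7N^2e^{-\ell}$ of $F$.

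With $\zeta=(NT)^{-2}$, it follows that
$$\frac1{2(1+m|\omega|)}\le|H_0(\omega)|\le1+\zeta\ \text{ everywhere},\qquad|H_0(\omega)|\ge1-\zeta\ \text{ for }|\omega|\le1/m.$$

*The last path.* By oversampling, $[-1/m,1/m]$ contains $J=\lfloor\lambda/10\rfloor\ge2$ codebook directions $\mu_s$ at mutual distances at least $4\pi/N$. Put
$$\epsilon=\tfrac1{10}\min\{1,\sigma\sqrt{J/T}\},\qquad H_s=H_0+\epsilon\,e^{j\arg H_0(\mu_s)}\Phi_{\mu_s}/N .$$
Let $U_s$ contain the beams at distance less than $2\pi/N$ from $\mu_s$.

We have $|\Phi_{\mu_s}(\omega)|/N\le e_s(\omega):=\min\{1,\pi/(N|\omega-\mu_s|)\}$. Thus $|H_s|\le1+\zeta+\epsilon/2$ outside $U_s$, whereas $|H_s(\mu_s)|\ge1-\zeta+\epsilon$. Since $\epsilon\ge8\zeta$, we may take $\Delta=\Omega(\epsilon)$.

Using $1+m|\omega|\le2+m|\omega-\mu_s|$, we also get
$$|H_s-H_0|/|H_0|\le2\epsilon(2e_s+\pi/\lambda)\le1/2 .$$
Separation gives $\sum_se_s^2=O(1)$, so $v=O(\epsilon^2/J)$. All rewards have modulus $O(\log N)$. Lemma 7 gives regret $\Omega(\min\{T,\sigma\sqrt{JT}\})$, where $J=\Omega(k^2/\ell)$. This proves the first term.

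**Construction 3: a hidden cluster gives the term $N^{\alpha_k}$.**

Put
$$p=\min\{k-1,\lceil\ln N\rceil\},\qquad\varrho=\pi^2pN^{1/p-1},\qquad J=\lfloor1/\varrho\rfloor .$$
Note that $N^{1-1/p}\ge N^{\alpha_k}/e$. If $J<2$, then $N^{\alpha_k}=O(\log N)$. Construction 1 then suffices, because $\min\{T,\sigma^2\}\le\min\{T,\sigma\sqrt T\}$. Assume $J\ge2$, so that $J=\Omega(N^{\alpha_k}/\log N)$.

Choose the origin of the circle so that every beam is at least $\pi/(2NK)$ from the grid $(2\pi/N)\mathbb Z$. This is possible because each beam excludes a fraction $1/(2K)$ of the origins. Then $|\Phi_0(\omega_a)|\ge1/(2K)$ for all $a$. The reference channel is $\Phi_0$.

For $s\le J$, choose a set $X_s$ of $p$ consecutive grid points in the arc $(2\pi(s-1)/J,\ 2\pi(s-1)/J+\varrho]$. These sets avoid $0$ and are at mutual distances at least $5\varrho$. With $z=e^{j\omega}$, define
$$Q_s(z)=\prod_{\nu\in X_s}(z-e^{j\nu}),\qquad G_s(\omega)=c_0\,\frac{|1-z^N|}{|Q_s(z)|},$$
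where $c_0$ makes $\max_\omega G_s=3N$. Evaluating at a point of $X_s$ gives $c_0\le3(2\pi p/N)^{p-1}$.

By Fejér–Riesz, $|Q_s|^2+c_0^2|1-z|^2=|P_s|^2$ with $\deg P_s\le p$. Set
$$H_s=\frac{(1-z^N)P_s(z)}{(1-z)Q_s(z)} .$$
Partial fractions express $H_s$ as a combination of the $\Phi_\nu$ with $\nu\in X_s\cup\{0\}$. So it has at most $k$ paths, and $|H_s|^2=|\Phi_0|^2+G_s^2$. All its rewards have modulus $O(\log K)$.

At distance $x\ge\varrho$ from $X_s$,
$$G_s\le2c_0\Big(\frac\pi{2x}\Big)^p|\Phi_0|\le\Big(\frac\varrho x\Big)^p|\Phi_0|.\tag{8}$$
Let $U_s$ contain the beams at distance less than $\varrho$ from $X_s$. Outside $U_s$, (8) gives $|H_s|\le\sqrt2N$. By (3), the best beam has amplitude at least $2N$. Hence we may take $\Delta=3$.

Fix a beam. It belongs to at most one $U_s$, and that index contributes $O(\log^2K)$ to $\sum_s(R_s-R_0)^2$. By (8), each other index contributes $O((\varrho/x)^4)$, and these contributions sum to $O(1)$. Thus $v=O(\log^2K/J)$, and Lemma 7 gives regret
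$$\Omega\big(\min\{T,\ \sigma^2N^{\alpha_k}/\log^3K\}\big).$$

Taking the largest of the three lower bounds proves Theorem 4. ∎
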